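# The Cost of Shattering in Lifted Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted variable elimination has to split parfactors whose random variables overlap. The splits can be made in advance, which is called shattering, or postponed until they are needed. Kisyński and Poole proved that shattering can create exponentially more parfactors in the number of parameters, an overhead that is constant in the population size $n$. We prove that the choice can decide whether inference is polynomial in $n$ at all. On one fixed model with two parfactors and no evidence, splitting as needed takes $O(n^4)$ arithmetic operations, while every run with shattering builds a table with at least $2^n$ entries. This holds for every elimination ordering, even with joint formulas and group inversion. When no propositionalization is needed, the gap can still be doubly exponential in the number of parameters. When there are also no counting formulas, we show that the worst-case ratio of the numbers of parfactors is a Bell number, up to subexponential factors.

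## 1 INTRODUCTION

A first-order probabilistic model describes many random variables through a few templates, and lifted inference tries to compute with the templates themselves. Lifted variable elimination was introduced by Poole (2003). It was extended with counting elimination (de Salvo Braz et al., 2007), counting formulas (the C-FOVE algorithm of Milch et al., 2008), joint formulas (Apsel and Brafman, 2011), group inversion (Taghipour et al., 2012) and arbitrary constraints (Taghipour et al., 2013).

All of these algorithms split templates that overlap. Poole *splits as needed*. The later algorithms *shatter*: they remove all partial overlaps at the start, and again after propositionalization. Kisyński and Poole (2009, Theorem 1) compared the two strategies. They gave a model with $k$ parameters on which shattering creates $2^{k+1}-1$ parfactors, while splitting as needed performs $O(k)$ lifted operations. That gap does not grow with the population, and the input itself contains a table with at least $2^{k+1}$ entries. Their result is therefore compatible with shattering being a modest preprocessing cost.

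We strengthen their separation in three ways.

- For a fixed model, shattering can turn polynomial time into time exponential in the population size (Theorem 1).
- Without propositionalization, it can raise the degree of the polynomial from $k(k+1)/2$ to $k^{(1-o(1))k}$. The gap is then doubly exponential in the number of parameters (Theorem 2).
- Without counting formulas, as in the example of Kisyński and Poole, the gap in the number of parfactors can be $k^{(1-o(1))k}$, and this is essentially the largest possible (Theorem 3).

The closest later work concerns evidence. Bui et al. (2012) observed that distinct soft evidence on every individual often reduces lifted methods to ground inference, and gave a polynomial algorithm that keeps the symmetry of the underlying model. Our efficient runs use the same idea of keeping a count while absorbing individual factors. Removing one individual at a time is also the idea of domain recursion (Van den Broeck, 2011). The models of Theorem 1, however, name no individual, and we prove a lower bound for all runs with shattering. Gogate and Domingos (2011) and Taghipour et al. (2013) obtain exponential savings by changing the algorithm or the constraint language. In our comparisons both strategies have the same operations available.

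Sections 2 and 3 define the models and the operations. Section 4 proves three propositions about set partitions. Section 5 contains the theorems.

## 2 PRELIMINARIES

We follow the notation of Kisyński and Poole (2009), extended with counting formulas.

### 2.1 PARAMETERIZED RANDOM VARIABLES AND FORMULAS

All *parameters* (logical variables) range over a population $\mathcal D=\{x_1,\dots,x_n\}$. A *term* is a parameter or a constant from $\mathcal D$. A parameterized random variable, or *atom*, is a functor applied to terms. Ground atoms are random variables with values in $\{0,1\}$.

A *formula* is an expression
$$\#_{\mathbf Y:\mathcal C}[\alpha_1,\dots,\alpha_d].$$
Here $\mathbf Y$ is a list of *bound* parameters, each occurring in every atom $\alpha_j$, and $\mathcal C$ is a set of inequalities between terms, each involving a bound parameter. The other parameters are *free*.

Fixing the free parameters gives a *ground formula*: a set of $d$-tuples of random variables, one tuple for each solution of $\mathcal C$. We require at least one tuple, and we require all entries of all tuples to be distinct. The $j$-th entries form the $j$-th *slot*. The value of a ground formula is the histogram of the values of its tuples. It determines the number of ones in each slot.

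An atom is the case $d=1$ with $\mathbf Y$ empty. The counting formulas of Milch et al. (2008) have $d=1$ and one bound parameter. We also allow counting over several parameters, as in counting elimination (de Salvo Braz et al., 2007). Formulas with $d>1$ are *joint*. They express the joint atoms of Apsel and Brafman (2011) and their counts.

### 2.2 PARAMETRIC FACTORS

A *parfactor* $\langle\mathcal C,\mathcal V,\mathcal F\rangle$ consists of inequalities $\mathcal C$, formulas $\mathcal V$, and a table $\mathcal F$ indexed by the values of the formulas. Its parameters are the free parameters of $\mathcal V$. Each solution of $\mathcal C$ is a *grounding* and yields one factor with table $\mathcal F$. Slot sizes must not depend on the grounding. Parfactors without groundings are discarded. A formula that is listed twice is kept once, and only the entries on which the two copies agree are computed.

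For a set $\Phi$ of parfactors, $\mathcal J(\Phi)$ is the product of all their factors. Our input parfactors contain only atoms.

The *extent* of an occurrence of an atom in a parfactor is the set of random variables that it represents as the free and bound parameters vary. Every slot lies in an extent. A set of parfactors is *shattered* if any two of its extents are equal or disjoint.

**Example 1.** A parfactor with no constraints and the single formula $\#_{Y:Y\ne X}[f(X,Y)]$ has $n$ groundings and a table with $n$ entries. The slot for $X=x$ is the row $\{f(x,y):y\ne x\}$. The extent is the union of all rows.

## 3 LIFTED INFERENCE AND CONSTRAINT PROCESSING

The task is to sum $\mathcal J(\Phi)$ over all random variables except a query variable $q$, which has no arguments. Our upper bounds use the concrete operations below. Our lower bounds use only four properties of the operations, (R1), (R2), (S1) and (S2). They therefore hold for any further operations with these properties.

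### 3.1 SPLITTING

A *split* on $\{X/t\}$, for a free parameter $X$, replaces a parfactor by its instance with $t$ in place of $X$ and a *residual* with the added constraint $X\ne t$.

If $X$ is bound, the split is the expansion operation of Milch et al. (2008). The formula is replaced by its instance and its residual within the same parfactor, and the old table is evaluated at the sum of their histograms. Free parameters are split first if this is necessary to keep slot sizes constant. Empty formulas are dropped.

*Shattering* is any sequence of splits that ends in a shattered set. A split replaces each extent by extents with the same union. This gives the following fact.

> (∗) If a set $S$ is a union of extents before shattering, then after shattering every extent is contained in $S$ or disjoint from $S$.

### 3.2 MULTIPLICATION AND OTHER REWRITINGS

*Multiplication* replaces two parfactors by their product. Their extents must be pairwise equal or disjoint. In our constructions the operands have the same parameters and constraints, so their tables are multiplied entrywise.

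*Counting conversion* applies to parameters $\mathbf Y$ that occur in only one formula of a parfactor, an atom $\alpha$. They must have the same number $N\ge1$ of admissible values for every grounding of the other parameters. The atom is replaced by the formula that counts it over $\mathbf Y$, and the inequalities involving $\mathbf Y$ move into that formula. The new table is
$$\mathcal F'(\dots,c)=\mathcal F(\dots,1)^c\,\mathcal F(\dots,0)^{N-c}.$$

More generally, a *rewriting* replaces the current set $\Psi$ by any set $\Psi'$ with $\mathcal J(\Psi')=\mathcal J(\Psi)$ such that:

- **(R1)** every constant mentioned in $\Psi'$ is mentioned in $\Psi$;
- **(R2)** every extent of $\Psi'$ is contained in an extent of $\Psi$.

Splits on terms already present, multiplication and counting conversion are rewritings. So are the joint conversion of atoms and the just-different counting conversion of Apsel and Brafman (2011). Condition (R2) says that sets which have been separated throughout the model are not merged again. Some such condition is necessary, since otherwise an algorithm could undo its shattering.

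### 3.3 SUMMING OUT

Suppose that different groundings of a parfactor turn one of its formulas into disjoint ground formulas, and that no other formula mentions their variables. Then the formula can be summed out. Each value is weighted by the number of assignments that produce it. Parameters that no longer occur are removed by raising the table to the number of their admissible values.

In general, a *summation* is a step that removes some ground formulas not containing $q$. For each removed ground formula $A$ we require:

- **(S1)** every ground formula of the current set equals $A$ or shares no variable with $A$;
- **(S2)** the step uses a table with an entry for every attainable joint value of the ground formulas in the factors that contain $A$.

One table may serve all symmetric copies of $A$. Both conditions hold for the operation just described and for group inversion (Taghipour et al., 2012). They express that the algorithm is variable elimination with tables.

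### 3.4 PROPOSITIONALIZATION

To *propositionalize* a free or bound parameter of a parfactor is to split it on every individual of $\mathcal D$.

A *run* is a sequence of rewritings, summations and propositionalizations that leaves only $q$. A *run with shattering* shatters the input and shatters again after each propositionalization. This is the strategy described by Kisyński and Poole (2009, Section 5.1 and footnote 1). All its other choices are unrestricted.

A run *splits as needed* if every split outside a propositionalization serves the next summation. That is, the split is made to reconcile two unequal extents that both contain variables removed by that summation.

## 4 SET PARTITIONS AND TABLE SIZES

Call $\Phi$ *dense* if, for any two distinct variables $u,v$ other than $q$, the function $J(u,v)$ obtained from $\mathcal J(\Phi)$ by setting all other variables to $0$ satisfies
$$J(1,1)J(0,0)\ne J(1,0)J(0,1).$$
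The next proposition adapts the usual clique bound for variable elimination (see Dechter, 2003) to counting formulas.

**Proposition 1.** *Let $\Phi$ be dense, and let $\Psi$ be the set of parfactors just before the first summation of a run. Let $W_1,\dots,W_b$ be disjoint sets of variables other than $q$. Suppose that every slot of $\Psi$ that meets $W_i$ is contained in $W_i$, for each $i$. Then the summation uses a table with at least $\prod_i(|W_i|+1)$ entries.*

*Proof.* Let $A$ be a removed ground formula, $v$ a variable of $A$, and $u\notin\{v,q\}$ another variable. If no factor of $\Psi$ contained both $u$ and $v$, then $\mathcal J(\Phi)=\mathcal J(\Psi)$ would be a product of a function independent of $u$ and a function independent of $v$. This contradicts density. So some factor contains both, and by (S1) that factor contains $A$. Hence the formulas that index the table in (S2) cover all variables other than $q$.

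Order each $W_i$. For a vector $(c_1,\dots,c_b)$ with $0\le c_i\le|W_i|$, set the first $c_i$ variables of each $W_i$ to $1$ and all other variables to $0$. Take two such vectors with $c_i<c_i'$ for some $i$. Some indexing formula has a slot containing the $c_i'$-th variable of $W_i$. This slot lies in $W_i$, so it has strictly more ones under the second assignment. Different vectors therefore need different entries. □

The second proposition says that a symmetric partition is trivial or has many blocks.

**Proposition 2.** *Let $n\ge5$, and let $W$ be $\mathcal D$ or the set of ordered pairs of distinct individuals. A partition of $W$ that is invariant under all permutations of $\mathcal D$ has one block or at least $n$ blocks.*

*Proof.* Suppose there are $b<n$ blocks. The action on the blocks has a nontrivial kernel, because $b!<n!$. For $n\ge5$, every nontrivial normal subgroup of the symmetric group contains the alternating group. The alternating group is transitive on $W$, so $b=1$. □

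Fix $m$ constants. The *type* of a $k$-tuple of individuals records which entries equal each other and which entries equal each constant. For $n\ge k+m$, let $\varpi_{k,m}$ be the number of types. Then $\varpi_{k,0}$ is the Bell number $\varpi_k=k^{(1-o(1))k}$. Splitting every parfactor into types is known as preemptive shattering (Poole et al., 2011; Van den Broeck et al., 2012). Define
$$M_{k,m}=\max_{0\le r<k}(m+r+1)^{k-r}.$$

**Proposition 3.** *For $k\ge2$ and $m\ge0$ we have $\varpi_{k,m}\le2^{O(k/\log k)}M_{k,m}$, where the implied constant is absolute.*

*Proof.* Consider the types in which exactly $r$ individuals other than the constants occur. Labeling these individuals in all $r!$ ways gives distinct maps from the $k$ positions to a set of size $m+r$. Hence $\varpi_{k,m}\le\sum_{r\ge0}b_r$, where $b_r=(m+r)^k/r!$.

Put $u=k/\ln k$ and $r_0=\max(0,\lceil2u\rceil-m)$. For $r\ge r_0$,
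$$\frac{b_{r+1}}{b_r}\le\frac{e^{k/(m+r)}}{r+1}\le\frac{\sqrt k}{r+1},$$
so $\sum_{r\ge r_0}b_r\le e^{\sqrt k}b_{r_0}$.

If $r_0=0$, then $b_0=m^k\le M_{k,m}$. Otherwise every $r\le r_0$ satisfies $m+r\le2u+1$, and
$$b_r=(m+r)^{k-r}\,\frac{(m+r)^r}{r!}\le M_{k,m}\,e^{2u+1}.$$
In both cases $\varpi_{k,m}\le(2u+1+e^{\sqrt k})\,e^{2u+1}M_{k,m}$. □

## 5 THEORETICAL RESULTS

We now compare the two strategies in three settings. The constructions use the tables
$$\mathcal F(q,u,v)=(2+q)^{uv},\qquad\mathcal G(u,v)=2^{uv}.$$
Consider a model built from these tables and positive unary tables. At $q=0$, the function $\log_2\mathcal J$ is a quadratic polynomial. The coefficient of $uv$ is the number of factors containing both $u$ and $v$. The model is therefore dense if every two variables other than $q$ share a factor.

### 5.1 DEPENDENCE ON THE POPULATION SIZE

Let $\Phi_1$ consist of the parfactors
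$$\begin{aligned}
&\langle\emptyset,\{q,g(X),h(Y)\},\mathcal F\rangle,&&[1]\\
&\langle\emptyset,\{g(X),g(Y)\},\mathcal G\rangle,&&[2]\\
&\langle\emptyset,\{h(X),h(Y)\},\mathcal G\rangle,&&[3]\\
&\langle\emptyset,\{g(X),h(X)\},\mathcal G\rangle,&&[4]
\end{aligned}$$
and let $\Phi_2$ consist of
$$\begin{aligned}
&\langle\{X\ne Y,\ X'\ne Y'\},\{q,f(X,Y),f(X',Y')\},\mathcal F\rangle,&&[5]\\
&\langle\{X\ne Y,\ X\ne Z\},\{f(X,Y),f(X,Z)\},\mathcal G\rangle.&&[6]
\end{aligned}$$

**Theorem 1.** *Let $n\ge5$.*

*(i) On $\Phi_1$, a run that splits as needed takes $O(n^3)$ arithmetic operations and uses only the formulas of C-FOVE. Every run with shattering that has no joint formulas uses a table with at least $2^n$ entries.*

*(ii) On $\Phi_2$, a run that splits as needed takes $O(n^4)$ arithmetic operations and uses no joint formulas. Every run with shattering, even with joint formulas, uses a table with at least $2^n$ entries.*

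*Proof.* We give the two efficient runs and then prove both lower bounds together.

*The run on $\Phi_1$.* Apply counting conversion to both parameters of each of [1], [2] and [3], and multiply the results. This gives a parfactor on $q$, $\#_X[g(X)]$ and $\#_X[h(X)]$ with table
$$\mathcal H_0(q,a,b)=(2+q)^{ab}\,2^{a^2+b^2}.$$
Propositionalize $X$ in [4].

For $i=1,\dots,n$, eliminate $g(x_i)$ and $h(x_i)$ as follows. If $i<n$, split both counting formulas on $\{X/x_i\}$, as the multiplication by the $i$-th instance of [4] requires. Multiply, and sum out the two variables. The residual formulas count over $x_{i+1},\dots,x_n$, and the new table is
$$\mathcal H_i(q,a,b)=\sum_{u,v\in\{0,1\}}2^{uv}\,\mathcal H_{i-1}(q,a+u,b+v),\qquad0\le a,b\le n-i.$$
Each stage takes $O(n^2)$ operations. The answer is $\mathcal H_n(q,0,0)$.

*The run on $\Phi_2$.* Convert $(X,Y)$ and $(X',Y')$ in [5]. This gives a parfactor on $q$ and $\#_{X,Y:X\ne Y}[f(X,Y)]$ with table $\mathcal H_0(q,a)=(2+q)^{a^2}$. Convert $Y$ and $Z$ in [6]. This gives the parfactor of Example 1 with table $c\mapsto2^{c^2}$. Propositionalize its parameter $X$, obtaining one parfactor for each row.

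For $i=1,\dots,n$, split the formula that counts all remaining rows on $\{X/x_i\}$. Multiply by the parfactor of row $x_i$, and sum out the count of that row. The new table is
$$\mathcal H_i(q,a)=\sum_{c=0}^{n-1}\binom{n-1}{c}2^{c^2}\,\mathcal H_{i-1}(q,a+c),\qquad0\le a\le(n-i)(n-1).$$
Each stage takes $O(n^3)$ operations. The answer is $\mathcal H_n(q,0)$.

*The lower bounds.* Both models are dense. For $p\in\{g,h,f\}$, let $U_p$ be the set of variables of the model with functor $p$. By (R2), no other instances of $p$ appear before the first summation. Let $\Psi$ be the set of parfactors just before that summation.

It suffices to find, for some $p$, an invariant partition of $U_p$ with more than one block, such that each slot of $\Psi$ in $U_p$ lies in one block. Proposition 2 then gives at least $n$ blocks, and Proposition 1 gives at least $2^n$ entries.

*Case 1: a propositionalization precedes the first summation.* Let $Z$ be the parameter in the first propositionalization. By (R1), its parfactor mentions no constant. There is an atom $\alpha$ in that parfactor and a position $j$ such that one of the following holds:

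- $Z$ is the $j$-th argument of $\alpha$;
- the $j$-th argument of $\alpha$ is a bound parameter $Y$ subject to $Y\ne Z$.

Let $p$ be the functor of $\alpha$. For $z\in\mathcal D$, let $S_z$ be the set of variables that $\alpha$ represents when $Z=z$. As no constant is mentioned, $\pi S_z=S_{\pi z}$ for every permutation $\pi$ of $\mathcal D$. In particular, every $S_z$ is nonempty. The $j$-th argument equals $z$ throughout $S_z$, or differs from $z$ throughout $S_z$, so $S_z\ne U_p$.

Partition $U_p$ according to membership in the sets $S_z$. This partition is invariant and has more than one block. After the propositionalization each $S_z$ is a union of extents. By (∗), after the shattering that follows, every extent in $U_p$ lies in one block. Rewritings and further propositionalizations preserve this property. Hence it holds for the extents of $\Psi$, and so for its slots.

*Case 2: no propositionalization precedes the first summation.* By (R1), $\Psi$ mentions no constant, so its collection of ground formulas is invariant under permutations of $\mathcal D$. Let $A$ be a removed ground formula and $p$ a functor in $A$. Every image $\pi A$ also has property (S1).

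These images cover $U_p$, which is a single orbit. So each variable of $U_p$ belongs to exactly one ground formula of $\Psi$, and to exactly one of its slots. The slots in $U_p$ therefore form an invariant partition of $U_p$. It remains to exclude a single block.

Suppose that $U_p$ is a slot of $A$. Then it is the only slot of $A$. In (i) this is because there are no joint formulas. In (ii) it is because $U_f$ contains all variables other than $q$. By (S1), $\mathcal J(\Psi)$ then depends on $U_p$ only through its number of ones.

This is false for both models. The following table lists $\mathcal J$ when the given variables are $1$ and all others are $0$.

| Model | Variables equal to 1 | $\mathcal J$ |
|---|---|---|
| $\Phi_1$ | $g(x_1),\,h(x_1)$ | $2^4$ |
| $\Phi_1$ | $g(x_2),\,h(x_1)$ | $2^3$ |
| $\Phi_1$ | $g(x_1),\,h(x_2)$ | $2^3$ |
| $\Phi_2$ | $f(x_1,x_2),\,f(x_1,x_3)$ | $2^8$ |
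| $\Phi_2$ | $f(x_1,x_2),\,f(x_2,x_1)$ | $2^6$ |

So the partition has more than one block. □

All numbers in the two efficient runs are integers with polynomially many bits, so these runs also have polynomial bit complexity. They eventually split off every individual. The saving comes from timing: each part that is split off a counting formula is summed out before the next part is created.

Joint formulas and group inversion make lifted variable elimination polynomial in $n$ on every model with at most two parameters per parfactor (Taghipour et al., 2012, Theorem 2). This includes $\Phi_1$. Part (ii) shows that these operations do not remove the cost of shattering in general.

### 5.2 DEPENDENCE ON THE NUMBER OF PARAMETERS

Theorem 1 relies on propositionalization naming all individuals at once, as it does in the algorithms above. The next result needs no propositionalization. Let $S(k,j)$ be the number of partitions of a $k$-set into $j$ blocks, and let $(n)_j=n(n-1)\cdots(n-j+1)$.

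**Theorem 2.** *For every $k\ge2$ there is a set of $1+\binom k2$ parfactors, with no constants, at most $2k$ parameters per parfactor and at most eight entries per table, such that for all $n\ge k$:*

*(i) a run that splits as needed performs $O(k^2\varpi_k)$ lifted operations, does not propositionalize, and uses no table with more than $6n^{k(k+1)/2}$ entries;*

*(ii) every run with shattering uses a table with at least*
$$\prod_{j=1}^k\big((n)_j+1\big)^{S(k,j)}\ \ge\ (n+1)^{\varpi_k}$$
*entries. This holds even if constraints may be arbitrary relations, splits may be arbitrary partitions, and (R1) is dropped.*

*Proof.* Take the parfactors
$$\begin{aligned}
&\langle\emptyset,\{q,f(X_1,\dots,X_k),f(Y_1,\dots,Y_k)\},\mathcal F\rangle,&&[0]\\
&\langle\emptyset,\{f(X_1,\dots,X_k)[X_j/X_i]\},\mathcal F_{ij}\rangle,\quad1\le i<j\le k,&&[i,j]
\end{aligned}$$
where $[X_j/X_i]$ replaces $X_j$ by $X_i$ and the $\mathcal F_{ij}$ are any positive tables. Identify the instances of $f$ with $k$-tuples, and each type with its set of tuples.

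*(i)* Convert [0] into a parfactor on $q$ and the count of all instances of $f$. Call it the main parfactor. We maintain two invariants.

- The main parfactor has a list of counting formulas whose extents partition the remaining instances of $f$. Their numbers of bound parameters strictly decrease along the list.
- The pieces of $[i,j]$ partition the remaining instances whose $i$-th and $j$-th arguments are equal.

While the list is nonempty, let $A$ be its last formula.

Suppose that $A$ has two distinct bound parameters with no inequality between them, in argument positions $i<j$. Split $A$ on their equality. Put the residual in the place of $A$ and the instance after it. Both are nonempty because $n\ge k$. The instance has one bound parameter fewer, so the invariants are preserved. The split is needed: the next variables to be summed out belong to the instance, hence to a piece of $[i,j]$, whose extent differs from that of $A$.

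Otherwise the extent of $A$ is a single type $\tau$. For each $[i,j]$ that has a piece containing $\tau$, split that piece on its undecided equalities until $\tau$ is isolated. Convert the isolated piece into a parfactor on $A$, and multiply it into the main parfactor. No other formula now meets $\tau$, so we can sum out $A$.

Every split divides a union of types into two nonempty unions of types. So the main parfactor and each $[i,j]$ undergo fewer than $\varpi_k$ splits. Each type causes $O(k^2)$ further operations. By the first invariant, every table has at most
$$2\prod_{j=1}^k(n^j+1)\le2e\cdot n^{k(k+1)/2}$$
entries, where we used $\sum_{j\ge1}n^{-j}\le1$.

*(ii)* Membership in the extents of the parfactors $[i,j]$ determines the type of a tuple. By (∗), after the initial shattering every extent of $f$ lies within one type. By (R2), and because splits do not enlarge extents, this remains true until the first summation. The model is dense because of [0].

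Apply Proposition 1 to the partition into types. There are $S(k,j)$ types with $j$ distinct entries, and each has $(n)_j$ tuples. This gives the bound. The argument uses neither (R1) nor the form of the constraints. □

As a polynomial in $n$, the lower bound has degree $\sum_jjS(k,j)=\varpi_{k+1}-\varpi_k$. For $k=5$, shattering raises the degree from at most $15$ to at least $151$. For $n=k$, splitting as needed takes $2^{O(k^2\log k)}$ operations, while shattering needs more than $2^{\varpi_k}$ entries. Counting parfactors misses this cost, since the model can be shattered into $O(\varpi_k^2)$ of them.

### 5.3 INFERENCE WITHOUT COUNTING FORMULAS

Finally we count parfactors, as Kisyński and Poole do. Call a run *elementary* if all its formulas are atoms, it introduces no new constants, and it consists of:

- splits into two nonempty parts;
- multiplications whose product has the parameters and constraints of one of the operands;
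- summations of an atom from one parfactor, as at the start of Section 3.3.

If the exponent in a summation depends on the remaining parameters, the summation may return several parfactors that partition their groundings. This happens when a #CSP solver is used. The *size* of a run is the number of input parfactors plus the number of parfactors returned by its operations.

**Theorem 3.** *Let $k\ge2$, $m\ge0$ and $n\ge k+m$. Consider inputs with at most $k$ parameters per parfactor and at most $m$ constants.*

*(i) The sizes of any two elementary runs on the same input differ by a factor of at most $3\varpi_{k,m}$.*

*(ii) There is an input, with at most four entries per table, on which an elementary run that splits as needed has size at most $6k(k+m)$, while every shattering creates at least*
$$M_{k,m}\ \ge\ 2^{-O(k/\log k)}\,\varpi_{k,m}$$
*parfactors. This holds even if splits may be arbitrary partitions of the groundings.*

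*Proof.* *(i)* Let $\Phi$ be the input and write $\varpi=\varpi_{k,m}$. Let $\Gamma$ be the group of permutations of $\mathcal D$ that fix the constants of $\Phi$. The groundings of each parfactor in an elementary run form a union of $\Gamma$-orbits. Call the number of these orbits its *weight*.

An input parfactor has weight at most $\varpi$. A split divides the weight between its two parts. A product has the weight of one operand. The results of a summation have total weight at most that of its operand, because their groundings partition a projection of its groundings. So all weights lie between $1$ and $\varpi$.

Suppose a run has $a$ splits, $b$ multiplications and $c$ summations, and that the summations return $c+d$ parfactors in all. The total weight never increases and drops at each multiplication, so $b\le\varpi|\Phi|$.

Now consider the total weight minus the number of current parfactors. This quantity is nonnegative, starts at no more than $(\varpi-1)|\Phi|$, and never increases. It drops by one at a split, and by at least $j-1$ at a summation with $j$ results. Hence $a+d\le(\varpi-1)|\Phi|$, and the size of the run is
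$$|\Phi|+2a+b+c+d\ \le\ 3\varpi|\Phi|+c.$$

Each summation removes at least one and at most $\varpi$ orbits of random variables. If a second run has $c'$ summations, then $c\le\varpi c'$, because both runs remove the same variables. The second run has size at least $|\Phi|+c'$. This proves (i).

*(ii)* Choose $r$ attaining $M_{k,m}$, and put $\ell=k-r$ and $s=m+r$. Let $t_1,\dots,t_s$ be $m$ distinct constants followed by parameters $Y_1,\dots,Y_r$. Let $\mathcal C$ state that these terms are pairwise distinct. Put $\gamma_{-1}=q$ and
$$\gamma_i=g_i(Y_1,\dots,Y_r,X_1,\dots,X_i),\qquad0\le i\le\ell.$$
The nested atoms follow the example of Kisyński and Poole. The parameters $Y_j$ will act as additional constants. The input is
$$\begin{aligned}
&\langle\mathcal C,\{\gamma_{i-1},\gamma_i\},\mathcal G\rangle,&&0\le i\le\ell,&&[i]\\
&\langle\mathcal C,\{\gamma_i[X_i/t_j]\},\mathcal F_{ij}\rangle,&&1\le i\le\ell,\ 1\le j\le s,&&[i,j]
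\end{aligned}$$
where the $\mathcal F_{ij}$ are any positive tables.

For a grounding, let $\sigma_i=j$ if $X_i=t_j$, and let $\sigma_i=0$ if there is no such $j$. We claim that after shattering, $(\sigma_1,\dots,\sigma_i)$ is constant on every extent $E$ of the functor $g_i$. This is trivial for $i=0$.

For $i\ge1$, apply (∗) to the extents of the parfactors $[i,j]$. It shows that $\sigma_i$ is constant on $E$. The pieces of $[i]$ cover all instances of $g_i$ in the model, so $E$ meets, and therefore equals, the extent of $\gamma_i$ in one of them. By induction, $(\sigma_1,\dots,\sigma_{i-1})$ is constant on the extent of $\gamma_{i-1}$ in that piece. It is therefore constant on $E$, which proves the claim.

Since $n\ge s+1$, all $(s+1)^\ell=M_{k,m}$ sequences $(\sigma_1,\dots,\sigma_\ell)$ occur. So $[\ell]$ has at least that many pieces. Proposition 3 gives the stated estimate.

Splitting as needed eliminates $g_\ell,\dots,g_0$ in this order. At stage $i\ge1$, the functor $g_i$ occurs in $[i]$, in the parfactors $[i,j]$, and in at most one parfactor $\langle\mathcal C,\{\gamma_i\},\cdot\rangle$ left by the previous stage. The stage has four steps.

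1. Multiply the parfactor from the previous stage, if there is one, into $[i]$.
2. For $j=1,\dots,s$, split the current residual of this parfactor on $\{X_i/t_j\}$. The instance has constraints $\mathcal C$. Multiply it by $[i,j]$ and sum out $\gamma_i[X_i/t_j]$.
3. Sum out $\gamma_i$ from the final residual. Removing $X_i$ gives the exponent $n-s$ for every grounding, because $\mathcal C$ makes the terms $t_j$ distinct.
4. Multiply the $s+1$ results, which all have the form $\langle\mathcal C,\{\gamma_{i-1}\},\cdot\rangle$.

The stage returns at most $1+4s+1+s$ parfactors. Stage $0$ consists of one multiplication and one summation. Adding the $\ell+1+\ell s$ input parfactors, the size is at most
$$\ell(6s+3)+3\le6\ell(s+1)\le6k(k+m).\qquad\square$$

The model in (ii) also has an elementary run with shattering: split every parfactor by the values $\sigma_i$, and eliminate the resulting extents of $g_\ell,\dots,g_0$ in turn. So the worst-case ratio between the two strategies is $\varpi_{k,m}$, up to a factor $(k+m)2^{O(k/\log k)}$. Even without constants it is $k^{(1-o(1))k}$, on an input of size polynomial in $k$.

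## 6 CONCLUSIONS AND FUTURE WORK

Without counting formulas, shattering multiplies the number of parfactors by at most a Bell-type factor, and this factor is nearly attained. With counting formulas, the parts that shattering creates can meet in a single table. The cost can then be doubly exponential in the number of parameters. After a propositionalization it can be exponential in the population size, on models that splitting as needed solves in polynomial time.

These lower bounds concern elimination with tables that does not merge separated extents. They do not apply to algorithms that rediscover symmetry. Theorem 1 also does not apply to algorithms that introduce new constants one at a time, such as domain recursion.

Two questions remain. The first is whether the factor $2^{O(k/\log k)}$ in Theorem 3 can be removed. The second is how to choose an ordering automatically when splits are postponed, since our efficient runs were built for specific models.
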